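\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{A Criterion for Polynomial Convergence of an Observer\\ for an Oscillating System without a Gap Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error of a Luenberger-type observer with collocated gain for an infinite system of oscillators. The frequencies $\omega_j$ are positive, distinct and tend to infinity, and the output coefficients $c_j$ are nonzero with $\sum |c_j|^2/\omega_j^2<\infty$. No separation of the frequencies is assumed. For a one-dimensional output we attach an explicit number $\tau_j$ to each mode. We prove that the classical solutions of the error system decay uniformly at the rate $t^{-1/\alpha}$ if and only if $\tau_j=O(\omega_j^\alpha)$. The same numbers bound the growth of the resolvent from both sides, with absolute constants. For finitely many outputs we obtain a less explicit criterion in terms of the transfer matrix. As an illustration, the optimal decay exponent for a hinged rectangular plate with one point velocity sensor is shown to be $1/2$, for almost every aspect ratio and sensor position.
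\end{abstract}

\noindent{\bf Keywords:} observer, polynomial stability, resolvent estimate, clustered frequencies, sojourn time.

\smallskip
\noindent{\bf MSC:} 93B53, 93C25, 93D20, 47D06.

\section{Introduction}

For an undamped flexible structure, the observer of~\cite{ZK23} leads to an error equation whose generator is a skew-adjoint operator with damping of finite rank. Zuyev and Kalosha~\cite{ZK24} estimated the decay of this error for a bounded one-dimensional output. They obtained the rate $t^{-1/\alpha}$ when the frequencies $\omega_j$ are uniformly separated and the output coefficients are bounded below in modulus by a multiple of $\omega_j^{-\alpha/2}$. Their proof localizes the eigenvalues and constructs a Riesz basis. Uniform separation is natural for a single beam, but it typically fails for plates, membranes and coupled structures. Our aim is to decide when the rate $t^{-1/\alpha}$ holds without any separation hypothesis.

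Polynomial rates for weakly damped oscillators go back to Russell~\cite{R75}. By the theorems of Borichev and Tomilov~\cite{BT10} and of Rozendaal, Seifert and Stahn~\cite{RSS19}, such rates are governed by the resolvent on the imaginary axis. The remaining task is to compute the growth of the resolvent from the parameters of the system.

The closest general results are due to Chill, Paunonen, Seifert, Stahn and Tomilov~\cite{CPSST}. Their Hautus and wavepacket conditions allow shrinking gaps and unbounded damping operators. These conditions imply the estimate of~\cite{ZK24}, and for a bounded output and separated frequencies they give the optimal resolvent growth. For clustered frequencies they can lose a power of the frequency; see Remark~\ref{rem:compare} and Section~\ref{sec:triples}. Another approach uses observability inequalities~\cite{AT01}. Ammari and Triki~\cite{AT26} recently proved implications in both directions between decay and weak observability, with a loss in the rate. The recent turnpike analysis of such oscillators in~\cite{ZT26} again assumes a uniform gap.

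For a one-dimensional output we give a necessary and sufficient condition that involves one explicit number $\tau_j$ per mode. Sufficiency follows from a direct estimate of the resolvent. Necessity follows from an explicit solution that keeps half of its energy up to the time $\tau_j/4$. Neither argument needs the location of the eigenvalues.

Several ingredients have precedents. The number $\tau_j$ turns out to be a sojourn time, a notion from scattering theory~\cite{L78}. In finite dimensions, Veseli\'c~\cite{V90} solved the Lyapunov equation with rank-one damping explicitly, which gives related formulas for time-integrated energies. Our formula contains a discrete Hilbert transform. A similar sum occurs in the eigenvalue approximation of~\cite{ZK24} and in Bessonov's description of the Clark measures of one-component inner functions~\cite{B15}. Our criterion for several outputs is analogous to the bounded derivative criterion for Bernstein's inequality in model spaces~\cite{D02}.

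The results are stated in Section~\ref{sec:main}. Section~\ref{sec:spec} contains the resolvent estimates and the construction of slowly decaying solutions, and Section~\ref{sec:proof} completes the proofs. Examples are treated in Section~\ref{sec:ex}. Two auxiliary proofs are deferred to the Appendix.

\section{Problem statement and main results}\label{sec:main}

Let $\Omega={\rm diag}(\omega_1,\omega_2,\dots)$ and $c_j\in\mathbb R^r$. Consider the system
\[
 \dot\xi=\Omega\eta,\qquad \dot\eta=-\Omega\xi+Bu,\qquad y=C\xi=\sum_{j=1}^\infty c_j\xi_j
\]
in $H=\ell^2\times\ell^2$. The observer is a copy of this system, with state $(\tilde\xi,\tilde\eta)$, in which the term $\gamma C^\top(y-C\tilde\xi)$ is added to the first equation. Here $\gamma>0$ and $C^\top y=(c_j^\top y)_{j\ge1}$. The error obeys
\begin{equation}\label{eq:err}
 \dot\varepsilon=A\varepsilon,\qquad
 A\begin{pmatrix}\xi\\ \eta\end{pmatrix}=\begin{pmatrix}\Omega\eta-\gamma C^\top C\xi\\ -\Omega\xi\end{pmatrix},
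\end{equation}
where $D(A)=\{(\xi,\eta)\in H:\ \Omega\xi\in\ell^2,\ \Omega\eta-\gamma C^\top C\xi\in\ell^2\}$. We work in the complexification of $H$ under the following standing assumption.
\begin{itemize}
\item[(H)] $0<\omega_1<\omega_2<\dots$, $\ \omega_j\to\infty$, $\ c_j\ne0$ for all $j$, and $\sum_j|c_j|^2/\omega_j^2<\infty$.
\end{itemize}
The operator $C$ may be unbounded. In that case we take~\eqref{eq:err} as the definition of the error system, with the domain used in~\cite{WT03}.

By Proposition~\ref{prp:gen} below, $A$ generates a contraction semigroup and has no imaginary spectrum. Put
\[
 R(\lambda)=(\lambda-A)^{-1},\qquad N(t)=\|e^{tA}A^{-1}\|.
\]
We write $X\lesssim Y$ if $X\le KY$ with $K$ independent of the running variables, and $X\asymp Y$ if also $Y\lesssim X$. For $\alpha>0$, the estimate of interest is
\begin{equation}\label{eq:rate}
 \|\varepsilon(t)\|\lesssim(1+t)^{-1/\alpha}\|A\varepsilon(0)\|,\qquad t\ge0,\quad \varepsilon(0)\in D(A).
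\end{equation}
Equivalently, $N(t)=O(t^{-1/\alpha})$. The main theorem of~\cite{ZK24} gives~\eqref{eq:rate} for $r=1$ and $c\in\ell^2$ under the hypotheses
\[
 {\rm(A2)}\quad \omega_{j+1}-\omega_j\gtrsim1,\qquad\qquad {\rm(A3)}\quad |c_j|\gtrsim\omega_j^{-\alpha/2}.
\]

Let $\mathbb Z^*=\mathbb Z\setminus\{0\}$, and for $j\ge1$ set
\[
 \omega_{-j}=-\omega_j,\qquad b_{j}=b_{-j}=\sqrt{\gamma/2}\;c_j .
\]
Sums over $k\in\mathbb Z^*$ are limits of symmetric partial sums. For $r=1$ and $n\in\mathbb Z^*$, define
\begin{equation}\label{eq:tau}
 h_n=\sum_{k\ne n}\frac{b_k^2}{\omega_k-\omega_n},\qquad
 d_n=\sum_{k\ne n}\frac{b_k^2}{(\omega_k-\omega_n)^2},\qquad
 \tau_n=\frac{1+h_n^2}{b_n^2}+d_n .
\end{equation}
For $|k|\ne|n|$, the terms $k$ and $-k$ of $h_n$ add up to $2\omega_nb_k^2/(\omega_k^2-\omega_n^2)$. Thus both series converge under (H). Note that $\tau_{-n}=\tau_n$.

\begin{theorem}\label{th:main}
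Let $r=1$ and $\gamma>0$, and assume {\rm(H)}.
\begin{itemize}
\item[(i)] For every $\alpha>0$, estimate~\eqref{eq:rate} holds if and only if
\[
 \sup_{j\ge1}\ \tau_j\,\omega_j^{-\alpha}<\infty .
\]
\item[(ii)] For every $S\ge4\omega_1$,
\[
 \frac12\max_{j\ge1:\ \omega_j\le S/4}\tau_j\ \le\ \max_{|s|\le S}\|R(is)\|\ \le\ 23\max_{j\ge1:\ \omega_j\le3S}\tau_j .
\]
\item[(iii)] For every $j\ge1$ and $0\le t\le\tau_j/2$,
\[
 N(t)\ge\frac1{3\omega_j}\sqrt{1-\frac{2t}{\tau_j}} .
\]
\item[(iv)] Let $M:[0,\infty)\to(0,\infty)$ be continuous, strictly increasing and of positive increase. The last condition means that, for some $\sigma,s_0>0$, we have $M(\lambda s)\gtrsim\lambda^\sigma M(s)$ for $\lambda\ge1$, $s\ge s_0$. Then $N(t)=O(1/M^{-1}(t))$ as $t\to\infty$ if and only if there is $K\ge1$ such that $\tau_j\le KM(K\omega_j)$ for all $j\ge1$.
\end{itemize}
\end{theorem}

The next corollary shows what becomes of (A2) and (A3).

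\begin{corollary}\label{crl:gap}
Let $r=1$ and $\alpha,\gamma>0$, and assume {\rm(H)}.
\begin{itemize}
\item[(a)] Estimate~\eqref{eq:rate} implies {\rm(A3)} and
\begin{equation}\label{eq:gap}
 \omega_{j+1}-\omega_j\gtrsim\omega_j^{-\alpha}.
\end{equation}
\item[(b)] If $|c_j|\asymp\omega_j^{-\alpha/2}$, then~\eqref{eq:rate} holds if and only if~\eqref{eq:gap} holds and $\sup_j|h_j|<\infty$.
\item[(c)] If $c\in\ell^2$ and {\rm(A2)} holds, then $\tau_j\asymp c_j^{-2}$, and~\eqref{eq:rate} is equivalent to {\rm(A3)}.
\end{itemize}
\end{corollary}

Part (c) recovers the separated case known from~\cite{ZK24,CPSST}.

\begin{remark}\label{rem:compare}
Let $r=1$ and $\delta_j=\omega_{j+1}-\omega_j$. Some unit combination of the modes $j$ and $j+1$ has zero output. Test the conditions of~\cite[Section~3]{CPSST} at $s=\omega_j$ on this vector and on the mode $j$. One finds that the resolvent bound supplied by the Hautus condition is at least of order $\delta_j^{-2}$, and the one supplied by the wavepacket condition is at least of order $c_j^{-2}\delta_j^{-2}$. Hence these bounds can yield~\eqref{eq:rate} only if $\delta_j\gtrsim\omega_j^{-\alpha/2}$, whereas Corollary~\ref{crl:gap}(b) admits gaps of order $\omega_j^{-\alpha}$.
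\end{remark}

For several outputs our condition has to be checked on a continuum of frequencies.

\begin{theorem}\label{th:multi}
Let $r\ge1$ be finite and $\alpha,\gamma>0$, and assume {\rm(H)}. Put
\[
 G(s)=\sum_{k\in\mathbb Z^*}\frac{b_kb_k^\top}{\omega_k-s}=\gamma s\sum_{j=1}^\infty\frac{c_jc_j^\top}{\omega_j^2-s^2}.
\]
Then~\eqref{eq:rate} holds if and only if there is $K>0$ such that the matrix inequality
\[
 G'(s)\le K(1+|s|)^\alpha\bigl(I+G(s)^2\bigr)
\]
holds for all real $s\notin\{\pm\omega_j:j\ge1\}$.
\end{theorem}

\section{Spectral analysis of the error system}\label{sec:spec}

\subsection{Diagonal coordinates}

The formulas $x_{\pm j}=(\xi_j\mp i\eta_j)/\sqrt2$ identify $H$ unitarily with $\ell^2(\mathbb Z^*)$, whose standard basis we denote by $(e_n)$. In these coordinates
\begin{equation}\label{eq:A}
 (Ax)_k=i\omega_kx_k-b_k^\top\phi(x),\qquad \phi(x)=\sum_{k\in\mathbb Z^*}b_kx_k=\sqrt\gamma\,C\xi .
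\end{equation}
A vector $x\in\ell^2(\mathbb Z^*)$ belongs to $D(A)$ exactly when there is $\zeta\in\mathbb C^r$ such that $(i\omega_kx_k-b_k^\top\zeta)_k\in\ell^2$ and $\phi(x)=\zeta$. This is seen by adding and subtracting the entries $j$ and $-j$.

\begin{proposition}\label{prp:gen}
Assume {\rm(H)}, with any finite $r$.
\begin{enumerate}
\item The operator $A$ generates a contraction semigroup, and $\re\langle Ax,x\rangle=-|\phi(x)|^2$ for $x\in D(A)$.
\item We have $\sigma(A)\cap i\mathbb R=\emptyset$, and $e^{tA}x\to0$ as $t\to\infty$ for every $x\in H$.
\item For $\|x\|=1$, the function $p_x(s)=\re\langle R(is)x,x\rangle$ equals $|\phi(R(is)x)|^2$ and satisfies
\begin{equation}\label{eq:dens}
 \int_{\mathbb R}p_x(s)\,ds=\pi,\qquad \langle e^{tA}x,x\rangle=\frac1\pi\int_{\mathbb R}e^{ist}p_x(s)\,ds\quad(t\ge0).
\end{equation}
\end{enumerate}
\end{proposition}

These standard facts are verified in the Appendix. By~\eqref{eq:A} and part~1, if $x=R(is)f$ and $\zeta=\phi(x)$, then
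\begin{equation}\label{eq:res}
 i(s-\omega_k)x_k+b_k^\top\zeta=f_k\quad(k\in\mathbb Z^*),\qquad |\zeta|^2=\re\langle f,x\rangle .
\end{equation}

For the rest of this section, $r=1$. We shall use two consequences of~\eqref{eq:tau}. The term $k=-n$ of $d_n$ gives
\begin{equation}\label{eq:mirror}
 b_n^2\le4\omega_n^2\tau_n .
\end{equation}
For $k\ne n$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
 \frac2{|\omega_k-\omega_n|}\le\frac{b_k^2}{(\omega_k-\omega_n)^2}+\frac1{b_k^2}\le\tau_n+\tau_k .
\end{equation}

\subsection{Upper bound for the resolvent}

\begin{lemma}\label{le:upper}
Let $s\in\mathbb R$. Let $n$ minimize $|\omega_k-s|$ over $k\in\mathbb Z^*$, and let $l$ minimize it over $k\in\mathbb Z^*\setminus\{n\}$. Then
\[
 \|R(is)\|\le21\tau_n+2\tau_l .
\]
\end{lemma}

\begin{proof}
Put $\delta=|\omega_n-s|$ and $\rho=|\omega_l-s|>0$. By the choice of $n$,
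\begin{equation}\label{eq:near}
 |\omega_k-\omega_n|\le2|\omega_k-s|\qquad(k\ne n).
\end{equation}
Let $\|f\|=1$, $x=R(is)f$ and $\zeta=\phi(x)$. By~\eqref{eq:res}, $|\zeta|^2\le\|x\|$, and $x_k=i(f_k-b_k\zeta)/(\omega_k-s)$ for $k\ne n$. Hence
\begin{equation}\label{eq:rest}
 \|x-x_ne_n\|\le\frac1\rho+2\sqrt{d_n}\,|\zeta| .
\end{equation}

We next show that
\begin{equation}\label{eq:xn}
 |x_n|\le\Bigl(\frac{\sqrt{1+h_n^2}}{|b_n|}+2\sqrt{d_n}\Bigr)|\zeta|+\frac{2\sqrt{d_n}}{|b_n|}.
\end{equation}
Suppose first that $\delta\sqrt{d_n}>|b_n|$. The $n$th equation in~\eqref{eq:res} gives
\[
 |x_n|\le\frac{1+|b_n||\zeta|}{\delta}\le\frac{\sqrt{d_n}}{|b_n|}+\sqrt{d_n}\,|\zeta| ,
\]
which implies~\eqref{eq:xn}. Suppose now that $\delta\sqrt{d_n}\le|b_n|$. Substituting the expressions for $x_k$ into $\zeta=\phi(x)$, we get
\[
 b_nx_n=(1+ig)\zeta-i\sum_{k\ne n}\frac{b_kf_k}{\omega_k-s},\qquad g=\sum_{k\ne n}\frac{b_k^2}{\omega_k-s}.
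\]
By~\eqref{eq:near} and the Cauchy--Schwarz inequality, the sum containing $f$ has modulus at most $2\sqrt{d_n}$. Moreover,
\[
 |g-h_n|\le\delta\sum_{k\ne n}\frac{b_k^2}{|\omega_k-s|\,|\omega_k-\omega_n|}\le2\delta d_n\le2|b_n|\sqrt{d_n}.
\]
Thus $|1+ig|\le\sqrt{1+h_n^2}+2|b_n|\sqrt{d_n}$, and~\eqref{eq:xn} follows in this case too.

Add~\eqref{eq:rest} and~\eqref{eq:xn}, and use
\[
 \frac{\sqrt{1+h_n^2}}{|b_n|}+4\sqrt{d_n}\le\sqrt{17\tau_n},\qquad \frac{2\sqrt{d_n}}{|b_n|}\le d_n+\frac1{b_n^2}\le\tau_n .
\]
This yields
\[
 \|x\|\le\sqrt{17\tau_n\|x\|}+\tau_n+\frac1\rho\le\frac{\|x\|}2+\frac{19}2\tau_n+\frac1\rho ,
\]
so $\|x\|\le19\tau_n+2/\rho$. Finally, $1/\rho\le2/|\omega_l-\omega_n|\le\tau_n+\tau_l$ by~\eqref{eq:near} and~\eqref{eq:amgm}.
\end{proof}

\subsection{Slowly decaying solutions}

For each mode we construct a solution of initial energy $\tau_n$ along which $|\phi|$ never exceeds~$1$.

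\begin{lemma}\label{le:slow}
Fix $n\in\mathbb Z^*$ and define $v$ by
\[
 v_n=\frac{1+ih_n}{b_n},\qquad v_k=-\frac{i\,b_k}{\omega_k-\omega_n}\quad(k\ne n).
\]
Then $v\in D(A)$, $\|v\|^2=\tau_n$, $\|Av\|\le3|\omega_n|\sqrt{\tau_n}$, and for $t\ge0$
\begin{equation}\label{eq:slow}
 \|e^{tA}v\|^2=\tau_n-2\int_0^t|\langle e^{t'A}e_n,e_n\rangle|^2\,dt'\ \ge\ \tau_n-2t .
\end{equation}
\end{lemma}

\begin{proof}
The equality $\|v\|^2=\tau_n$ is the definition of $\tau_n$. We have $\phi(v)=(1+ih_n)-ih_n=1$, and the sequence $(i\omega_kv_k-b_k)_k$ equals $i\omega_nv-b_ne_n\in\ell^2$. Hence $v\in D(A)$ and
\[
 (i\omega_n-A)v=b_ne_n .
\]
By~\eqref{eq:mirror}, $\|Av\|\le|\omega_n|\sqrt{\tau_n}+|b_n|\le3|\omega_n|\sqrt{\tau_n}$.

Let $z(t)=e^{tA}v\in D(A)$. Then $(i\omega_n-A)z(t)=b_ne^{tA}e_n$. By~\eqref{eq:A}, the $n$th coordinate of the left-hand side is $b_n\phi(z(t))$. Dividing by $b_n$, we obtain
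\[
 \phi(z(t))=\langle e^{tA}e_n,e_n\rangle .
\]
This number has modulus at most $1$, because the semigroup is contractive. Integrating $\frac d{dt}\|z\|^2=-2|\phi(z)|^2$ gives~\eqref{eq:slow}.
\end{proof}

Letting $t\to\infty$ in~\eqref{eq:slow} identifies $\tau_n$ as the sojourn time of the mode $e_n$:
\begin{equation}\label{eq:soj}
 \tau_n=2\int_0^\infty|\langle e^{tA}e_n,e_n\rangle|^2\,dt .
\end{equation}

\subsection{Lower bound for the resolvent}

\begin{lemma}\label{le:lower}
For every $n\in\mathbb Z^*$ there is a real $s_n$ with $|s_n|\le4|\omega_n|$ and $\|R(is_n)\|\ge\tau_n/2$.
\end{lemma}

\begin{proof}
Write $p=p_{e_n}$, $x=R(is)e_n$ and $\zeta=\phi(x)$, so that $p(s)=\re x_n=|\zeta|^2$. The imaginary part of the $n$th equation in~\eqref{eq:res} reads $(s-\omega_n)|\zeta|^2+b_n\im\zeta=0$. Therefore
\begin{equation}\label{eq:tail}
 (s-\omega_n)^2p(s)\le b_n^2 .
\end{equation}
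In particular, the continuous function $p\ge0$ attains its maximum at some point $s_n$. By~\eqref{eq:soj}, \eqref{eq:dens} and Plancherel's theorem,
\[
 \tau_n=\frac2\pi\int_{\mathbb R}p(s)^2\,ds\le2p(s_n)\le2\|R(is_n)\| .
\]
Now~\eqref{eq:tail} and~\eqref{eq:mirror} give $(s_n-\omega_n)^2\le2b_n^2/\tau_n\le8\omega_n^2$, and so $|s_n|\le4|\omega_n|$.
\end{proof}

\section{Proofs of the main results}\label{sec:proof}

We use two published results. Both concern a bounded semigroup on a Hilbert space whose generator has no imaginary spectrum.
\begin{itemize}
\item By \cite[Theorem~2.4]{BT10}, for $\alpha>0$ one has $N(t)=O(t^{-1/\alpha})$ as $t\to\infty$ if and only if $\|R(is)\|=O(|s|^\alpha)$ as $|s|\to\infty$.
\item Let $M:[0,\infty)\to(0,\infty)$ be continuous, non-decreasing and of positive increase. By \cite[Theorem~3.2]{RSS19}, the bound $\|R(is)\|\le M(|s|)$, $s\in\mathbb R$, implies $N(t)=O(1/M^{-1}(t))$. By \cite[Proposition~2.2]{RSS19}, $M^{-1}(\kappa t)\asymp M^{-1}(t)$ as $t\to\infty$ for each $\kappa>0$.
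\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(ii) The lower bound follows from Lemma~\ref{le:lower}. For the upper bound, let $|s|\le S$. Both points $\pm\omega_1$ lie within distance $|s|+\omega_1$ of $s$. Hence the indices in Lemma~\ref{le:upper} satisfy $|\omega_n|,|\omega_l|\le2|s|+\omega_1\le3S$, and that lemma gives the claim.

(iii) For the vector $v$ of Lemma~\ref{le:slow} with $n=j$,
\[
 N(t)\ge\frac{\|e^{tA}v\|}{\|Av\|}\ge\frac{\sqrt{\tau_j-2t}}{3\omega_j\sqrt{\tau_j}} .
\]
We record the consequence
\begin{equation}\label{eq:quarter}
 N(t)\ge\frac1{5\omega_j}\qquad\text{whenever }\tau_j\ge4t .
\end{equation}

(iv) Suppose that $\tau_j\le KM(K\omega_j)$ for all $j$. By (ii) and the local boundedness of the resolvent, there is $K_1$ such that $\|R(is)\|\le M_1(|s|)$ for all real $s$, where $M_1(s)=K_1M(3Ks)$. The function $M_1$ has positive increase, and
\[
 M_1^{-1}(t)=\frac{M^{-1}(t/K_1)}{3K}\asymp M^{-1}(t),\qquad t\to\infty .
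\]
Hence $N(t)=O(1/M^{-1}(t))$.

Conversely, let $N(t)\le K_2/M^{-1}(t)$ for $t\ge t_0>M(0)$. If $\tau_j\ge4t_0$, then~\eqref{eq:quarter} with $t=\tau_j/4$ gives $M^{-1}(\tau_j/4)\le5K_2\omega_j$, that is, $\tau_j\le4M(5K_2\omega_j)$. For all other $j$ we have $\tau_j<4t_0$. Thus $K=\max\{4,5K_2,4t_0/M(0)\}$ has the required property.

(i) Apply (iv) with $M(s)=1+s^\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:gap}]
(a) Theorem~\ref{th:main} gives $b_j^{-2}\le\tau_j\lesssim\omega_j^\alpha$, which is (A3). If $\omega_{j+1}\le2\omega_j$, then~\eqref{eq:amgm} gives~\eqref{eq:gap}. Otherwise the gap exceeds $\omega_1$.

(b) Let $J_j=\{k\ge1:\ k\ne j,\ \omega_j/2\le\omega_k\le2\omega_j\}$. For $k\in\mathbb Z^*\setminus(J_j\cup\{j\})$ we have $|\omega_k-\omega_j|\ge|\omega_k|/2$. These indices therefore contribute $O(1)$ to $d_j$. We note for later use that, for the same reason,
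\begin{equation}\label{eq:hloc}
 |h_j|\lesssim1+\sum_{k\in J_j}\frac{c_k^2}{|\omega_k-\omega_j|}\qquad\text{if }c\in\ell^2 .
\end{equation}
Assume~\eqref{eq:gap}. For $k\in J_j$ we then have $|\omega_k-\omega_j|\gtrsim|k-j|\,\omega_j^{-\alpha}$ and $b_k^2\lesssim\omega_j^{-\alpha}$, so $d_j\lesssim\omega_j^\alpha$. If in addition $(h_j)$ is bounded, then $\tau_j\lesssim\omega_j^\alpha$ and~\eqref{eq:rate} holds. Conversely, \eqref{eq:rate} implies~\eqref{eq:gap} by (a), and it implies $h_j^2\le b_j^2\tau_j\lesssim1$.

(c) The points $\omega_k$, $k\in\mathbb Z^*$, are uniformly separated and $\sum b_k^2<\infty$. Hence $(h_j)$ and $(d_j)$ are bounded. Since $b_j\to0$, it follows that $\tau_j\asymp c_j^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
Let $q(s)=\|\phi R(is)\|^2$. For $s\notin\{\omega_k\}$, equations~\eqref{eq:res} give
\[
 \phi R(is)=i\bigl(I+iG(s)\bigr)^{-1}W,\qquad Wf=\sum_{k\in\mathbb Z^*}\frac{b_kf_k}{\omega_k-s},\qquad WW^*=G'(s).
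\]
Since $G(s)$ is real symmetric, $q(s)$ is the least constant $q$ such that $G'(s)\le q\,(I+G(s)^2)$. By~\eqref{eq:res} we also have $q(s)\le\|R(is)\|$. Necessity now follows from~\cite{BT10}.

For sufficiency, fix $s_0\in\mathbb R$ and let $q_*$ be the essential supremum of $q$ on $[s_0-1,s_0+1]$. Take a unit vector $x\in D(A)$ and put $\epsilon=\|(is_0-A)x\|>0$ and $\lambda=2\epsilon+is_0$. We have $2\epsilon R(\lambda)x=x-R(\lambda)(is_0-A)x$ and $\|R(\lambda)\|\le1/(2\epsilon)$. Taking the Laplace transform in~\eqref{eq:dens} and using $p_x\le q$, we get
\[
 \frac1{4\epsilon}\le\re\langle R(\lambda)x,x\rangle
 =\frac1\pi\int_{\mathbb R}\frac{2\epsilon\,p_x(s)}{4\epsilon^2+(s-s_0)^2}\,ds\le q_*+2\epsilon .
\]
In the last step the integral was split at $|s-s_0|=1$. If $\epsilon\le1/4$, it follows that $1/\epsilon\le8q_*$. Thus $\|R(is_0)\|\le\max\{4,8q_*\}\lesssim(1+|s_0|)^\alpha$, and~\cite{BT10} gives~\eqref{eq:rate}.
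\end{proof}

\section{Illustrative examples}\label{sec:ex}

In this section $r=1$, the gain $\gamma>0$ is arbitrary, and $t\ge1$. Suppose that $\tau_j\gtrsim\omega_j^\alpha$ along a subsequence of frequencies with bounded consecutive ratios. Then for each $t$ there is $j$ with $\tau_j\ge4t$ and $\omega_j\lesssim t^{1/\alpha}$, so~\eqref{eq:quarter} gives $N(t)\gtrsim t^{-1/\alpha}$. This observation supplies the lower bound in each relation $N(t)\asymp t^{-1/\alpha}$ below.

\subsection{Frequencies of sublinear growth}

Let $\omega_j=j^\vartheta$ and $c_j=j^{-\varsigma}$, where $0<\vartheta<1$ and $\varsigma>1/2$, and put $\alpha=2\varsigma/\vartheta$. For $k\in J_j$ we have $k\asymp j$ and $|\omega_k-\omega_j|\asymp|k-j|\,j^{\vartheta-1}$. By~\eqref{eq:hloc},
\[
 |h_j|\lesssim1+j^{1-\vartheta-2\varsigma}\log(j+1)\lesssim1 .
\]
Condition~\eqref{eq:gap} holds because $j^{\vartheta-1}\ge j^{-2\varsigma}$. Hence $N(t)\asymp t^{-\vartheta/(2\varsigma)}$ by Corollary~\ref{crl:gap}(b), although (A2) fails.

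\subsection{Triples of close frequencies}\label{sec:triples}

Fix $\sigma\in[1,2]$. For each integer $m\ge2$, take the three frequencies
\[
 m-m^{-4},\qquad m,\qquad m+\sigma m^{-4},
\]
with coefficients $m^{-1}$, $m^{-3}$, $m^{-1}$, respectively. Different triples are more than $1/2$ apart, and $c\in\ell^2$. Hence the terms outside the triple containing $\omega_j$ contribute $O(1)$ to $h_j$ and $d_j$.

For the two outer modes, $|h_j|\lesssim m^2$ and $d_j\asymp m^6$, so $\tau_j\asymp m^6$. For the middle mode,
\[
 b_j^{-2}\asymp d_j\asymp m^6,\qquad h_j=\frac\gamma2\Bigl(\frac1\sigma-1\Bigr)m^2+O(1).
\]
Its sojourn time is therefore of order $m^6$ if $\sigma=1$, and of order $m^{10}$ otherwise. By Theorem~\ref{th:main},
\[
 N(t)\asymp t^{-1/6}\quad(\sigma=1),\qquad\qquad N(t)\asymp t^{-1/10}\quad(1<\sigma\le2).
\]
Consequently, no condition that involves only the orders of magnitude of the gaps and coefficients can be equivalent to~\eqref{eq:rate}. For $\sigma=1$, the Hautus and wavepacket bounds of Remark~\ref{rem:compare} give at best $t^{-1/8}$ and $t^{-1/14}$.

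\subsection{A rectangular plate}

A hinged plate on $(0,\pi)\times(0,\pi/\sqrt a)$ has the frequencies $\omega_\mu=m^2+an^2$, $\mu=(m,n)\in\mathbb N^2$. They are distinct for irrational $a$. A velocity sensor at the point $(\pi\theta_1,\pi\theta_2/\sqrt a)$, where $0<\theta_1,\theta_2<1$, has the coefficients
\begin{equation}\label{eq:point}
 c_\mu=\sin(\pi m\theta_1)\sin(\pi n\theta_2),
\end{equation}
up to a constant factor that we absorb into $\gamma$. If $a,\theta_1,\theta_2$ are irrational, then (H) holds once the frequencies are listed in increasing order.

\begin{proposition}\label{prp:plate}
\leavevmode
\begin{itemize}
\item[(a)] For almost every $a>0$, the following holds. If $\alpha>1$ and the coefficients satisfy $|c_\mu|\asymp\omega_\mu^{-\alpha/2}$, then $N(t)\asymp t^{-1/\alpha}$.
\item[(b)] For the point sensor~\eqref{eq:point}, $N(t)\gtrsim t^{-1/2}$ whenever $a,\theta_1,\theta_2$ are irrational. For almost every $(a,\theta_1,\theta_2)$, we have $N(t)=O(t^{-1/2+\epsilon})$ for every $\epsilon>0$.
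\end{itemize}
\end{proposition}

The proof, given in the Appendix, averages over $a$ in the manner of the metric estimates for small gaps in~\cite{BBRR}.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prp:gen}]
Let $x=(\xi,\eta)\in D(A)$. Since $\Omega\xi\in\ell^2$, the series $\sum\omega_j\eta_j\bar\xi_j$ and $\sum c_j\xi_j$ converge absolutely. It follows that $\re\langle Ax,x\rangle=-\gamma|C\xi|^2=-|\phi(x)|^2$. The equation $A(\xi,\eta)=(f,g)$ has the unique solution
\[
 \xi=-\Omega^{-1}g,\qquad \eta=\Omega^{-1}f+\gamma\Omega^{-1}C^\top C\xi .
\]
By (H), $\Omega^{-1}$ is compact, and $C\Omega^{-1}$ and $\Omega^{-1}C^\top$ are bounded operators of finite rank. Thus $A$ is dissipative and has a compact inverse. The Lumer--Phillips theorem gives part~1.

The spectrum of $A$ consists of eigenvalues. If $Ax=isx$ with real $s$, then $\phi(x)=0$, and so $(\omega_k-s)x_k=0$ for all $k$. Hence $x=x_ne_n$ for some $n$, and $b_nx_n=\phi(x)=0$ forces $x=0$. A bounded semigroup whose generator has no imaginary spectrum is strongly stable~\cite{AB88}. This proves part~2.

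The formula $p_x(s)=|\phi(R(is)x)|^2$ follows from part~1. The function $F(\lambda)=\langle R(\lambda)x,x\rangle$ is analytic with nonnegative real part for $\re\lambda>0$, and $\lambda F(\lambda)\to1$ as $\lambda\to+\infty$. By the Herglotz theorem, $F(\lambda)=\int(\lambda-is)^{-1}\,d\nu(s)$ for a probability measure $\nu$. As $F$ is continuous up to the imaginary axis, Stieltjes inversion gives $d\nu=\pi^{-1}p_x\,ds$. Uniqueness of the Laplace transform yields~\eqref{eq:dens}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:plate}]
It suffices to consider irrational $a\in I=[1/L,L]$ for a fixed integer $L\ge2$. Then $\omega_\mu\asymp|\mu|^2$, where $|\mu|$ is the Euclidean norm, and $|\nu|>2L|\mu|$ implies $\omega_\nu>4\omega_\mu$. Define
\[
 E_\mu=\{\nu\in\mathbb N^2:\ \nu\ne\mu,\ |\nu|\le2L|\mu|\},\qquad
 \Sigma_\mu(a)=1+\sum_{\nu\in E_\mu}\frac1{|\omega_\nu-\omega_\mu|},\qquad \Lambda=\log(2|\mu|).
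\]

\emph{Step 1: counting close frequencies.} For $\rho>0$, let $Z(\rho,a)$ be the number of $\nu\in E_\mu$ with $|\omega_\nu-\omega_\mu|\le\rho$. We claim that
\[
 \int_IZ(\rho,a)\,da\lesssim\rho\Lambda .
\]
For $\nu=(m',n')$ write $\omega_\nu-\omega_\mu=P+aQ$, where $P=m'^2-m^2$ and $Q=n'^2-n^2$. If $n'=n$, the values of $P$ are distinct nonzero integers, so at most $2\rho$ of them are counted.

Fix $n'\ne n$ and put $D=\max\{\rho,|Q|\}\ge1$. The inequality $|P+aQ|\le\rho$ forces $(m'-m)^2\le|P|\le(L+1)D$, which leaves $O(\sqrt D)$ values of $m'$. For each of them it holds on a subset of $I$ of measure at most $\min\{L,2\rho/|Q|\}\lesssim\rho/D$. The contribution of $n'$ is thus $O(\rho/\sqrt D)=O(\rho/|n'-n|)$. Summing over $n'\le2L|\mu|$ proves the claim.

\emph{Step 2: a moment bound.} Let $0<\beta<1$. Grouping the differences dyadically and using subadditivity of the $\beta$th power, we get
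\[
 \Sigma_\mu^\beta\le1+\sum_{l=-\infty}^{l_0}\bigl(2^{1-l}Z(2^l,a)\bigr)^\beta,\qquad l_0=O(\Lambda).
\]
For $l\le0$ we use $Z^\beta\le Z$, which holds because $Z$ is a nonnegative integer. By Step~1, the integral of the $l$th term is $O(2^{l(1-\beta)}\Lambda)$. For $l>0$, the inequality $X^\beta\le1+X$ shows that this integral is $O(\Lambda)$. Hence $\int_I\Sigma_\mu^\beta\,da\lesssim\Lambda^2$.

The integral $\int_0^1|\sin\pi m\theta|^{-\beta}d\theta$ is finite and independent of $m$. For the coefficients~\eqref{eq:point}, the series
\[
 \sum_{\mu\in\mathbb N^2}|\mu|^{-2/\beta}\,\Sigma_\mu^\beta\qquad\text{and}\qquad
 \sum_{\mu\in\mathbb N^2}|\mu|^{-2/\beta}\bigl(\Sigma_\mu/|c_\mu|\bigr)^\beta
\]
are therefore integrable over $I$ and $I\times(0,1)^2$, respectively. In particular, their terms are bounded almost everywhere. Letting $\beta\to1$ along a sequence, we find that almost everywhere, for every $\epsilon>0$,
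\[
 \Sigma_\mu=O(\omega_\mu^{1+\epsilon})\qquad\text{and}\qquad \Sigma_\mu/|c_\mu|=O(\omega_\mu^{1+\epsilon}),
\]
respectively.

\emph{Step 3: part (a).} Here $c\in\ell^2$, since $\alpha>1$. Step~2 gives $\Sigma_\mu\lesssim\omega_\mu^\alpha$. The distance from $\omega_\mu$ to any other frequency is at least $1/\Sigma_\mu$, so~\eqref{eq:gap} holds. By~\eqref{eq:hloc}, $|h_\mu|\lesssim1+\omega_\mu^{-\alpha}\Sigma_\mu\lesssim1$. Corollary~\ref{crl:gap}(b) gives the upper bound. The lower bound follows from $\tau_\mu\ge b_\mu^{-2}\gtrsim\omega_\mu^\alpha$, applied along $\mu=(m,1)$.

\emph{Step 4: part (b).} Since $|c_\nu|\le1$, pairing the terms with frequencies $\pm\omega_\nu$ gives
\[
 |h_\mu|\lesssim1+\sum_{\nu\ne\mu}\frac{\omega_\mu}{|\omega_\nu^2-\omega_\mu^2|}
 \lesssim\Sigma_\mu+|\mu|^2\sum_{|\nu|>2L|\mu|}|\nu|^{-4}\lesssim\Sigma_\mu .
\]
Likewise, $d_\mu\lesssim1+\sum_{\nu\in E_\mu}(\omega_\nu-\omega_\mu)^{-2}\le\Sigma_\mu^2$. Thus $\tau_\mu\lesssim\Sigma_\mu^2/c_\mu^2=O(\omega_\mu^{2+2\epsilon})$ almost everywhere, and Theorem~\ref{th:main}(i) gives the upper bound.

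For the lower bound, let $T\in\mathbb N$. By Dirichlet's approximation theorem, there are $1\le m,n\le T$ such that $m\theta_1$ and $n\theta_2$ are within $1/T$ of integers. For this $\mu$ we have $|c_\mu|\le\pi^2T^{-2}$. Hence $\tau_\mu\ge2T^4/(\gamma\pi^4)$, while $\omega_\mu\le(1+a)T^2$. Choose the least $T$ with $2T^4/(\gamma\pi^4)\ge4t$. Then~\eqref{eq:quarter} yields $N(t)\gtrsim T^{-2}\gtrsim t^{-1/2}$.
\end{proof}

\end{document}
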